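# Federated Online Linear Regression with Latent Subgroups and Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated methods for multisource streaming data gain accuracy by pooling sources that belong to the same latent subgroup. Their guarantees usually require regular and mutually comparable covariates. We show that a polynomial gain can be obtained in polynomial time without such requirements. We consider $K$ linear regressions in dimension $p$, with Gaussian noise of known variance $\sigma^2$. The coefficient vectors form at most $G$ subgroups or, more generally, span at most $G$ dimensions, where $G\ge2$ is fixed. The designs are arbitrary, provided they are independent of the noise. Separate estimation has worst-case total in-sample prediction error $\sigma^2Kp$. Using only renewable summary statistics, our estimator divides this by $\min\{K^{1/G},\sqrt p\}$, up to factors polylogarithmic in $p$, $K$ and a known bound on the signal size. The same gain holds out of sample for arbitrary source-specific covariate distributions with bounded linear predictors. For $G=2$ and $K\le p$, the error is $\tilde O(\sigma^2p\sqrt K)$. A lower bound for low-degree polynomial tests gives evidence that this rate is optimal in polynomial time.

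## 1. Introduction

In federated learning (FL), several data holders train models together while keeping their records local (McMahan et al. 2017). When the holders serve different populations, one global model is biased and separate models are noisy. A common compromise assumes that the sources fall into a few unknown subgroups, each with its own coefficient vector. Li et al. (2025) brought this idea to streaming data. In their method, each source summarizes its past batches by an estimate and an accumulated Hessian, and a concave fusion penalty joins similar sources. They show that some local minimizer of the objective equals the estimator that knows the subgroups.

Two difficulties remain. First, a good local minimizer may exist without being computable. Second, the theory asks for identically distributed observations, and for every batch at every source to be well conditioned on the relevant variables. Sources with different coefficients usually have different covariates as well. A category may be absent in one province, or two variables may be nearly collinear at one website. The Hessians are then singular, or nearly so, in different directions.

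We therefore ask whether the subgroup assumption alone is of any use to an efficient algorithm. With $G$ subgroups, least squares over all $G^K$ partitions has total prediction error of order $\sigma^2(Gp+K\log G)$ for every design. Separate least squares has error up to $\sigma^2Kp$. For $K\le p$, we know of no earlier polynomial-time estimator that improves on $Kp$ by a power of $K$ for all designs, unless its error grows polynomially with the signal size. This is so even for $G=2$.

We construct such an estimator for the linear model with Gaussian noise of known variance and any fixed $G\ge 2$. Below, $\tilde O$ hides logarithmic factors, including that of a known bound on the signal size.

1. For all designs independent of the noise, the total in-sample error is $\tilde O\big(\sigma^2(pK^{1-1/G}+K\sqrt p)\big)$ (Theorem 1). No condition is placed on eigenvalues, overlap, sample sizes, subgroup sizes or separation. The result also covers every coefficient matrix of rank at most $G$.
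2. Suppose each source draws $n$ observations from its own arbitrary covariate distribution, with bounded linear predictors. Then the average out-of-sample risk is $\tilde O\big(p/(n\min\{K^{1/G},\sqrt p\})\big)$ (Theorem 2). Consistent prediction is thus possible with $n\ll p$.
3. For $G=2$ and $K\le p$, beating $p\sqrt K$ by more than polylogarithmic factors would solve a testing problem on which all polynomials of polylogarithmic degree fail (Theorem 3).

## 2. Literature Review

### 2.1 Federated Learning and multisource data analysis

Latent subgroups have been estimated by pairwise fusion (Ma and Huang 2017), alternating assignment (Ghosh et al. 2020) and spectral methods (Kong et al. 2020). The closest result to ours is that of Jain et al. (2023). They allow subgroup-specific covariate distributions and need no separation, but assume hypercontractivity and bounded condition numbers. Diakonikolas et al. (2025) treat adversarial batches when the clean covariates are isotropic. Ivkov and Kothari (2022) remove condition numbers for Gaussian-like inliers drawn from one distribution, with a sample size that is a large polynomial in $p$. Kim (2026) removes eigenvalue lower bounds when a majority of the tasks are similar. Several of these papers allow growing $G$ or outlying sources, which we do not. None covers several subgroups with an arbitrary design at each source.

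For low-rank coefficients, the optimal rate is attainable with an arbitrary design if all sources share it (Bunea et al. 2011). With different designs, nuclear-norm methods need restricted isometry or give bounds that grow polynomially with the signal (Rohde and Tsybakov 2011). Exact fitting is NP-hard already for two regressions (Yi et al. 2014). Our estimator does not fit a partition, and its output need not have low rank.

Several of our tools are borrowed. Eliminating labels through polynomial identities is the idea of generalized principal component analysis (Vidal et al. 2005). Treating the minors of a low-rank factor as unknowns appears in cryptanalysis (Bardet et al. 2020). Controlling leverage through a volume potential follows Dunagan and Vempala (2004), and Gaussian data splitting is standard (Rasines and Young 2023). The main new step is a regularization of all exterior powers of the designs together (Lemma 2). It makes the identities usable with noise and without genericity.

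Our lower bound uses the low-degree method (Kunisky et al. 2022). Negatively spiked covariances have been used to argue that ill-conditioned sparse regression is hard (Buhai et al. 2024, Kelner et al. 2024), and our instance is in the same spirit.

### 2.2 Online Learning

Renewable estimation replaces past batches by a quadratic summary of their likelihood (Luo and Song 2020). Gao et al. (2026) remove restrictions on the number of batches for the renewable lasso. In the linear model the summaries are sufficient statistics, so streaming loses nothing. Our question is how to combine summaries whose Hessians are unrelated.

## 3. Methodology

### 3.1 Data and Model

In batch $u$, source $k\in[K]$ receives a design $X_{u,k}$ with $p$ columns and responses
$$y_{u,k}=X_{u,k}\beta_k+\text{noise}.$$
Batches may have any size, including zero. Let $X_k$ and $y_k$ stack the first $b$ batches, and put $J_k=X_k^\top X_k$ and $s_k=X_k^\top y_k$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The loss is
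$$\mathcal E=\sum_{k=1}^K|X_k(\hat\beta_k-\beta_k)|^2 .$$

Let $\Lambda^j(\mathbb R^d)$ be the $j$-th exterior power with its usual inner product, where $\Lambda^0=\mathbb R$. A matrix $Z$ induces the map
$$Z^{[j]}(v_1\wedge\dots\wedge v_j)=Zv_1\wedge\dots\wedge Zv_j,$$
with $Z^{[0]}=1$ and $\|Z^{[j]}\|\le\|Z\|^j$.

If every $\beta_k$ lies in the span of $\xi_1,\dots,\xi_G$, then
$$(X_k\beta_k)\wedge X_k^{[G]}\omega=0\quad\text{for all }k,\qquad \omega=\xi_1\wedge\dots\wedge\xi_G .$$
These equations are linear in $\omega$ and contain no labels. A solution with $X_k^{[G]}\omega\neq0$ restricts the possible directions of the signal at source $k$. For general designs, however, the true solution may vanish at most sources, and other solutions may fit the noise. The algorithm handles this by reweighting the equations and by using exterior powers of lower order too.

### 3.2 Computational Algorithm

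The inputs are $G$, $\sigma$, a signal bound $L\ge1$ and a level $\alpha\in(0,1]$. Put
$$\Gamma=\min\{K^{1/G},\sqrt p\},\qquad \ell=\log(epKL/\alpha),\qquad m=p/\Gamma+\ell+G+1 .$$
The remaining parameters are
$$\delta=\tfrac14(G+1)^{-(G+2)},\quad \kappa=2(G+1)^2+12,\quad \bar s=\lceil2\ell/\delta\rceil,\quad \varepsilon=\frac1{2\bar s(2\kappa/\delta+2)},\quad\gamma=\frac{\varepsilon^G}{2L^{2G}},$$
$$\bar r=2^G\lceil1+\log_2(K/\gamma)\rceil,\quad \bar h=\lceil\log_2(4G^2L^2)\rceil,\quad T=4\bar h\bar s\bar r+1,\quad E_*=C_0m\ell^4,$$
where $C_0$ is a sufficiently large constant depending on $G$. For fixed $G$, each of $\bar h,\bar s,\bar r$ and $1/\varepsilon$ is $O(\ell)$.

**Step I. Local calculation.** Each source adds the new batch's contribution to $(J_k,s_k)$, discards the batch, and sends the pair to the server.

**Step II. Master aggregation.** Let $J=\sum_kJ_k$ and $A_k=J_k^{1/2}(J^+)^{1/2}$, where $+$ denotes the pseudoinverse. Then $\|A_k\|\le1$. With independent $\zeta_{k,t}\sim N(0,I_p)$, the server forms
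$$Y_{k,t}=\frac{\sigma^{-1}(J_k^+)^{1/2}s_k+(I-J_kJ_k^+)\zeta_{k,0}}{\sqrt T}+\zeta_{k,t}-\frac1T\sum_{t'=1}^T\zeta_{k,t'},\qquad t\in[T].$$
Under $N(0,\sigma^2)$ noise, a covariance calculation shows that these copies are independent, with
$$Y_{k,t}\sim N(f_k,I_p),\qquad f_k=J_k^{1/2}\beta_k/(\sigma\sqrt T).$$
The first $T-1$ copies are used to build orthogonal projectors $P_k$. The output is
$$\hat\beta_k=\sigma\sqrt T\,(J_k^+)^{1/2}P_kY_{k,T}.$$

The projectors are built in *epochs*, which consist of *stages*, which consist of *rounds*.

**Epochs.** Start from $P_k=0$. For $E=2^{\bar h}E_*,\,2^{\bar h-1}E_*,\dots,2E_*$, do the following.

- Set $d=p$ and $R_k=I_p$, and let all sources participate.
- While $d>m$, run a stage. It either *accepts* or *retires* each participant. An accepted source comes with an orthogonal projector $\Pi$ on $\mathbb R^d$ of rank $q=\lceil\delta d/2\rceil$. Multiply its $R_k$ on the left by a matrix whose rows are an orthonormal basis of $\ker\Pi$. Only accepted sources enter the next stage, which has dimension $d-q$.
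- For every $k$, add the row space of $R_k$ to the range of $P_k$.

**Stages.** Let $O_k=R_k(I-P_k)$ and $Z_k=O_kA_k$, both of size $d\times p$. A *draw* is $O_kY_{k,t}/\sqrt E$ for an unused index $t$.

For $Q\in\Lambda^j(\mathbb R^d)$, put $W(v)Q=(v\wedge Q)/\sqrt{j+1}$. Let $W_a$ be $W$ evaluated at the $a$-th coordinate vector, and define
$$\mathcal W(C)=\sum_{a=1}^dW_aCW_a^\top .$$

Each participant has positive definite matrices $C_{k,j}$ on $\Lambda^j(\mathbb R^d)$ for $0\le j\le G+1$. They equal the identity when the stage begins. They define inner products $\langle Q,Q'\rangle_{k,j}=Q^\top C_{k,j}^{-1}Q'$ and norms $|\cdot|_{k,j}$. Given $Q$ with $|Q|_{k,j}=1$, to *inflate $(k,j)$ along $Q$* is to set
$$C_{k,i}\leftarrow C_{k,i}+\mathcal W^{\,i-j}(QQ^\top),\qquad i=j,\dots,G+1 .$$

Let $\mathcal K$ initially contain all participants. For $0\le j\le G$ and $\omega\in\Lambda^j(\mathbb R^p)$, put
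$$\mu_k(\omega)=|Z_k^{[j]}\omega|_{k,j}^2,\qquad N_j(\omega)=\gamma|\omega|^2+\sum_{k\in\mathcal K}\mu_k(\omega).$$
We identify quadratic forms with their symmetric matrices, and set $\Psi_{k,j}=C_{k,j}^{-1/2}Z_k^{[j]}N_j^{-1/2}$ and $\lambda=m/d$.

**Rounds.** A stage repeats the following four steps.

1. Apply these rules, over $k\in\mathcal K$ and $0\le j\le G$, until neither applies.
   - (A) If $\|\Psi_{k,j}\|^2>\lambda$, inflate $(k,j)$ along $C_{k,j}^{1/2}u$, where $u$ is a top left singular vector of $\Psi_{k,j}$.
   - (B) If some $Q$ has $|Q|_{k,j}=1$ and $\sum_a|W_aQ|_{k,j+1}^2<\delta d$, inflate $(k,j)$ along $Q$.
2. If $\sum_{k\in\mathcal K}1/C_{k,0}<1/2$, retire all of $\mathcal K$ and end the stage.
3. Take four draws $y_k^1,\dots,y_k^4$ for each $k\in\mathcal K$. Put $\mathcal V=\mathcal K$ and
$$\hat F_j(\omega)=\sum_{k\in\mathcal K}\big\langle W(y_k^1)Z_k^{[j]}\omega,\;W(y_k^2)Z_k^{[j]}\omega\big\rangle_{k,j+1}.$$
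4. Repeat the following *pass* until a pass accepts no source. Then set $\mathcal K=\mathcal V$.
   - For each $0\le j\le G$, let $\omega_j$ minimize $\hat F_j(\omega)-\kappa\varepsilon\sum_{k\in\mathcal V}\mu_k(\omega)$ subject to $N_j(\omega)=1$.
   - For $k\in\mathcal V$, let $\Pi_{k,j}$ project onto the top $q$ eigenvectors of the form $v\mapsto|W(v)Z_k^{[j]}\omega_j|^2_{k,j+1}$.
   - If $\langle\Pi_{k,j}y_k^3,\Pi_{k,j}y_k^4\rangle\le(2\kappa/\delta+1)\varepsilon$ for some $j$, accept $k$ with that projector and remove it from $\mathcal V$.

Ties are broken by a fixed rule. If a stage would execute step 3 more than $\bar r$ times, the algorithm stops and returns zero. Every optimization above is a symmetric eigenproblem.

## 4. Theoretical properties

### 4.1 Notations and Definitions

The letters $C$, $C'$ and $C''$, when used as constants, depend only on $G$ and may change from line to line. We write $\preceq$ for the positive semidefinite order. Let $n_k$ be the number of rows of $X_k$, and $N=\sum_kn_k$. Running time counts real arithmetic operations, Gaussian draws and symmetric eigendecompositions.

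### 4.2 Finite-sample properties

**Condition 1.** Given the designs, the noise variables are independent $N(0,\sigma^2)$.

**Condition 2.** There are vectors $\xi_1,\dots,\xi_G$ and numbers $c_{kg}\in[-1,1]$ such that
$$\max_k\Big|X_k\Big(\beta_k-\sum_gc_{kg}\xi_g\Big)\Big|^2\le\frac{\sigma^2p}{\Gamma},\qquad \max_g\sum_k|X_k\xi_g|^2\le\sigma^2L^2 .$$

With at most $G$ exact subgroups, the first maximum is zero. It is also zero when $(\beta_1,\dots,\beta_K)$ has rank at most $G$: choose the $\xi_g$ as a basis of columns of maximal volume and apply Cramer's rule. The second inequality only bounds the numerical range of the problem. The designs may be chosen by an adversary who knows the coefficients.

**Theorem 1.** *Fix $G\ge2$. Under Conditions 1–2, with probability at least $1-\alpha$,*
$$\mathcal E\le C\sigma^2\ell^8\,\frac{Kp}{\min\{K^{1/G},\sqrt p\}} .$$
*The running time is at most $C(p^GK\ell)^{O(1)}$.*

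The number of batches enters only through $L$. Using level $\alpha/(2b^2)$ at batch $b$ gives the bound at all batches simultaneously.

Diagonal designs give a further consequence. Consider a $p\times p$ matrix of rank $G$, observed under any missingness pattern with independent Gaussian errors of arbitrary known variances. Its precision-weighted squared error can be reduced from the trivial $p^2$ to $\tilde O(p^{2-1/G})$ in polynomial time, without incoherence.

**Theorem 2.** *Fix $G\ge2$, assume Condition 1, and let $\beta_k=\sum_gc_{kg}\xi_g$ with $|c_{kg}|\le1$. Suppose all rows are independent, and that the $n_k\ge1$ rows of $X_k$ have an arbitrary law $\mathcal P_k$. Suppose that, $\mathcal P_k$-almost surely, $|x^\top\beta_k|\le B$ and $\max_g|x^\top\xi_g|\le\sigma L_0$, for known $B>0$ and $L_0\ge1$. Then there are randomized polynomial-time predictors $\hat y_k(\cdot)$, using the summaries and one retained observation per source, such that*
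$$\sum_k\frac{n_k}N\,\mathbb E\big(\hat y_k(x_k)-x_k^\top\beta_k\big)^2\le C(\sigma^2+B^2)\,\ell^9\,\frac{Kp}{N\min\{K^{1/G},\sqrt p\}} .$$
*Here $x_k\sim\mathcal P_k$ is a new covariate, and $\ell$ is computed with $L=L_0\sqrt N$ and $\alpha=1/N$.*

Only a source's own predictor enters this bound polynomially. Another subgroup's predictor may be very large on its covariates, at a polylogarithmic cost.

For the lower bound, let $u_1,u_2$ be a uniformly random orthonormal pair in $\mathbb R^{p+1}$, and put $\Delta=u_1u_1^\top-u_2u_2^\top$. Let $z_1,\dots,z_K$ be independent fair signs. Under $\mathbb P$, source $k$ has $n$ independent rows $(x,h)\sim N(0,I+z_k\Delta)$, and observes $x\in\mathbb R^p$ and $y=h+N(0,1)$. Under $\mathbb Q$, the same holds with $\Delta=0$.

**Theorem 3.** *Let $p\to\infty$, $Kn\to\infty$ and $Kn^2D^2/p^2\to0$, with $D\ge1$.*

1. *Under $\mathbb P$ the data follow a model with at most two exact subgroups. Conditions 1–2 hold with $\sigma=1$ and $L=p^4$, with probability tending to one.*
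2. *Uniformly over polynomials $\varphi$ of degree at most $D$ in the observed data,*
$$|\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\varphi}.$$
3. *Suppose an estimator has $\mathcal E\le Kn/3$ with probability tending to one under $\mathbb P$, when the noise variance is raised to 2. Then one call to it distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error.*

Taking $n\asymp p/(\sqrt K\,D\log p)$ puts the threshold in part 3 at order $p\sqrt K/(D\log p)$. For polylogarithmic $D$, this matches Theorem 1 up to polylogarithmic factors when $G=2$ and $K\le p$. Theorem 3 is unconditional. Extending it to all polynomial-time algorithms relies on the low-degree heuristic, which we do not prove.

## 5. Discussion and Conclusions

In Gaussian linear regression with a fixed number of subgroups, no pattern of covariate heterogeneity prevents a polynomial gain from pooling in polynomial time. For two subgroups and $K\le p$, the gain is $\sqrt K$ up to logarithms, compared with $K$ for exhaustive search. The low-degree bound indicates that this gap is real.

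The result concerns what is computable, and the algorithm's constants are too large for direct use. It predicts but does not recover labels, which arbitrary designs may leave unidentified. It sends Hessians to the server and has no formal privacy guarantee. Unlike Li et al. (2025), we do not treat sparsity or non-Gaussian generalized linear models. It remains open whether the exponent $1/G$ can be improved for $G\ge3$, and whether the cap $\sqrt p$ can be removed.

## Supplementary Material

### S1. Proof of Theorem 1

Condition on the designs. Lemmas 1–4 concern a single stage, so $G+1<d\le p$. Put
$$x_{k,j}=\binom dj^{-1}\log\det C_{k,j}.$$

**Lemma 1.** *At all times, for $0\le j\le G$:*

1. *The matrices $M_a=C_{k,j+1}^{-1/2}W_aC_{k,j}^{1/2}$ satisfy $\sum_aM_aM_a^\top\preceq I$. Hence $|W(v)Q|_{k,j+1}\le|v|\,|Q|_{k,j}$.*
2. *$x_{k,j}\le x_{k,j+1}$.*

*Proof.* Evaluating on the standard wedge basis gives
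$$\sum_aW_aW_a^\top=I\ \text{ on }\Lambda^{j+1},\qquad \sum_aW_a^\top W_a=\frac{d-j}{j+1}\,I\ \text{ on }\Lambda^j. \tag{1}$$
So $C_{k,j+1}-\mathcal W(C_{k,j})$ starts at zero. An inflation at level $j+1$ adds $QQ^\top$ to it, and other inflations leave it unchanged. Therefore $\mathcal W(C_{k,j})\preceq C_{k,j+1}$, which is the first claim. The norm bound follows from $\sum_av_aM_a=[M_1\cdots M_d](v\otimes I)$.

For part 2, let $(c_s,u_s)$ be orthonormal eigenpairs of $C_{k,j}$, and let $v_t$ be orthonormal eigenvectors of $\mathcal W(C_{k,j})$. The eigenvalue at $v_t$ is $\sum_s\pi_{ts}c_s$, where $\pi_{ts}=\sum_a\langle v_t,W_au_s\rangle^2$. By (1), $\pi$ has row sums 1 and column sums $\binom d{j+1}/\binom dj$. Concavity of the logarithm gives
$$\log\det C_{k,j+1}\ge\log\det\mathcal W(C_{k,j})\ge\sum_{t,s}\pi_{ts}\log c_s=\binom d{j+1}x_{k,j}.\qquad\square$$

An inflation can trigger further inflations. The next lemma shows that this cascade stays small.

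**Lemma 2.** *A stage performs at most $C\ell p^{G+1}$ inflations. The number of sources it retires, multiplied by $d$, is at most $C\ell Km$.*

*Proof.* Within the stage, $N_j$ only decreases, and $\gamma I\preceq N_j\preceq(\gamma+K)I$. Rule (A) replaces $C_{k,j}^{-1}$ by $C_{k,j}^{-1/2}(I-uu^\top/2)C_{k,j}^{-1/2}$. This multiplies $\det N_j$ by $1-\|\Psi_{k,j}\|^2/2\le e^{-\lambda/2}$. Thus (A) is used at level $j$ at most
$$2\lambda^{-1}p^j\log(1+K/\gamma)\le C\ell p^j/\lambda$$
times.

Give an inflation at level $j$ the weight $d^{-j}$. Let $a_k$ and $b_k$ be the total weights so far of the (A) and (B) inflations at source $k$. Then
$$\sum_ka_k\le C\ell\,(p/d)^G\,d/m. \tag{2}$$

Consider an inflation of $(k,j)$ along $Q$. Before it is made, put
$$t_i=\operatorname{tr}\big(C_{k,i}^{-1}\mathcal W^{\,i-j}(QQ^\top)\big),\qquad i\ge j.$$
We have $t_j=1$. Lemma 1 gives $\sum_aW_a^\top C_{k,i+1}^{-1}W_a\preceq d\,C_{k,i}^{-1}$, so $t_{i+1}\le d\,t_i$. Under rule (B) we have in addition $t_{j+1}<\delta d$.

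The inflation raises $\log\det C_{k,G+1}$ by at most $t_{G+1}$. With $c=(G+1)^{G+1}$, we have $\binom d{G+1}\ge d^{G+1}/c$. Summing over inflations gives
$$x_{k,G+1}\le c\,(a_k+\delta b_k).$$

The inflation also doubles $\det C_{k,j}$, so it raises $x_{k,j}$ by at least $d^{-j}\log2$. By Lemma 1 and the choice of $\delta$,
$$b_k\log2\le\sum_{j=0}^Gx_{k,j}\le(G+1)x_{k,G+1}\le\frac{a_k}{4\delta}+\frac{b_k}4 .$$
Hence $b_k\le a_k/\delta$ and $x_{k,0}\le x_{k,G+1}\le2ca_k$.

Each inflation has weight at least $d^{-G}$, so (2) bounds their number. A retired source has $C_{k,0}>2$, and therefore $a_k\ge(\log2)/(2c)$. By (2), the number of retired sources times $d$ is at most
$$C\ell\,p^Gd^{2-G}/m\le C\ell\,p^Gm^{1-G}\le C\ell Km .$$
Here we used $G\ge2$, $d>m$ and $m^G\ge p^G/K$. $\square$

Given the past, a draw has mean $\theta_k=O_kf_k/\sqrt E$ and Gaussian noise with covariance at most $I/E$. Define
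$$F_j(\omega)=\sum_{k\in\mathcal K}|W(\theta_k)Z_k^{[j]}\omega|^2_{k,j+1}.$$
Call a round *accurate* if both of the following hold:

- $|\hat F_j(\omega)-F_j(\omega)|\le\varepsilon N_j(\omega)$ for all $j$ and $\omega$.
- $\big|\langle\Pi y_k^3,\Pi y_k^4\rangle-|\Pi\theta_k|^2\big|\le\varepsilon$ for every pair $(k,\Pi)$ tested in step 4.

**Lemma 3.** *Suppose $|\theta_k|\le1$ for all $k\in\mathcal K$. Given the past, the round is accurate with probability at least $1-\alpha/(2T)$.*

*Proof.* Write $y_k^i=\theta_k+w_k^i$, and fix a large constant $C'$. Since $d>\ell$, all $|w_k^i|^2$ are at most $C''d/E$, except with probability $e^{-C'\ell}$.

Fix $j$. Abbreviate $\Psi_k=\Psi_{k,j}$ and put $\Phi_k(v)=\sum_av_aM_a\Psi_k$, with the $M_a$ of source $k$. After step 1, $\|\Psi_k\|^2\le\lambda$. Also $\sum_k\Psi_k^\top\Psi_k\preceq I$. By Lemma 1,
$$\Phi_k(v)^\top\Phi_k(v)\preceq|v|^2\Psi_k^\top\Psi_k,\qquad \mathbb E\,\Phi_k(w_k^i)\Phi_k(w_k^i)^\top\preceq(\lambda/E)I. \tag{3}$$

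The matrix $N_j^{-1/2}(\hat F_j-F_j)N_j^{-1/2}$ is the symmetric part of the sum of three terms $\sum_k\Phi_k(v_k)^\top\Phi_k(v_k')$. In these, $(v_k,v_k')$ is $(\theta_k,w_k^2)$, $(w_k^1,\theta_k)$ or $(w_k^1,w_k^2)$. Take one term. Let $\Xi_k$ be its $k$-th summand, multiplied by the indicator that $|w_k^1|^2$ and $|w_k^2|^2$ are at most $C''d/E$.

The $\Xi_k$ are independent and have mean zero by symmetry. Since $\lambda=m/d\le1$ and $E\ge m$, (3) gives
$$\|\Xi_k\|\le C\sqrt{m/E},\qquad \mathbb E\,\Xi_k\Xi_k^\top\preceq\frac mE\Psi_k^\top\Psi_k,\qquad \mathbb E\,\Xi_k^\top\Xi_k\preceq\frac mE\Psi_k^\top\Psi_k .$$

We apply the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). For independent centered $r\times r$ matrices with $\|\Xi_k\|\le R$, and with $\|\sum\mathbb E\,\Xi_k\Xi_k^\top\|$ and $\|\sum\mathbb E\,\Xi_k^\top\Xi_k\|$ at most $\nu$, it states that
$$\Pr\Big(\Big\|\sum_k\Xi_k\Big\|\ge t\Big)\le2r\exp\Big(-\frac{t^2}{2\nu+2Rt/3}\Big).$$
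Here $r\le p^G$ and $\nu=m/E$. So the norm is at most $C\ell\sqrt{m/E}$, except with probability $e^{-C'\ell}$. This is at most $\varepsilon/3$ when $C_0$ is large.

For the second requirement, fix $k$ and condition on all draws other than $y_k^3$ and $y_k^4$. Run step 4 with the modification that $k$ is never accepted. This run has at most $K$ passes, so it produces a fixed list of at most $(G+1)K$ projectors for $k$. The actual run agrees with it until $k$ is accepted, and hence tests $k$ only on projectors from this list.

For a fixed $\Pi$, the error is
$$\langle\Pi\theta_k,w_k^3+w_k^4\rangle+\langle\Pi w_k^3,w_k^4\rangle.$$
Apply Gaussian tail bounds, conditioning on $w_k^3$ for the last term. The error is at most $C(\sqrt{\ell/E}+\sqrt{p\ell}/E)$ in absolute value, except with probability $3e^{-C'\ell}$. Since $m\ge\sqrt p$, this is at most $\varepsilon$ when $C_0$ is large.

There are $O(K^2)$ events in all, and $T=O(\ell^3)$ does not depend on $C_0$. A union bound with $C'$ large completes the proof. $\square$

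**Lemma 4.** *Suppose $|\theta_k|\le1$ for all participants and all executed rounds are accurate. Then the stage ends without exceeding the limit $\bar r$. Every accepted source satisfies $|\Pi\theta_k|^2\le(2\kappa/\delta+2)\varepsilon$.*

*Proof.* The last claim follows from accuracy and the acceptance rule. For the first, put $\eta_g=J^{1/2}\xi_g/(\sigma\sqrt{TE})$. By Condition 2,
$$\theta_k=Z_k\sum_gc_{kg}\eta_g+e_k,\qquad|\eta_g|\le L,\qquad|e_k|^2\le m/E\le\varepsilon .$$

For $S\subseteq[G]$, let $\eta_S=\bigwedge_{g\in S}\eta_g$ and $\mu(S)=\sum_{k\in\mathcal K}\mu_k(\eta_S)$. Each $\mu(S)$ is at most $KL^{2G}$ and never increases during the stage.

At step 3 of a round, choose $S$ maximizing $\mu(S)/\varepsilon^{|S|}$, and put $j=|S|$. Step 2 ensures $\mu(\varnothing)\ge1/2$. Therefore
$$\mu(S)\ge\varepsilon^G/2\ge\gamma|\eta_S|^2,\qquad N_j(\eta_S)\le2\mu(S). \tag{4}$$

We have $\eta_g\wedge\eta_S=0$ for $g\in S$, and $\mu(S\cup\{g\})\le\varepsilon\mu(S)$ for $g\notin S$. Minkowski's inequality and Lemma 1 give
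$$F_j(\eta_S)^{1/2}\le\sum_{g\notin S}\mu(S\cup\{g\})^{1/2}+(\varepsilon\mu(S))^{1/2}\le(G+1)(\varepsilon\mu(S))^{1/2}.$$

Suppose a pass begins with $\sum_{k\in\mathcal V}\mu_k(\eta_S)\ge\mu(S)/2$. We show that it accepts a source. By accuracy and (4), the objective at $\eta_S$ is at most
$$(G+1)^2\varepsilon\mu(S)+\varepsilon N_j(\eta_S)-\tfrac12\kappa\varepsilon\mu(S)=\varepsilon N_j(\eta_S)-6\varepsilon\mu(S)\le-2\varepsilon N_j(\eta_S).$$
The constrained minimum is thus at most $-2\varepsilon$. By accuracy again,
$$F_j(\omega_j)<\kappa\varepsilon\sum_{k\in\mathcal V}\mu_k(\omega_j).$$

Let $H_k$ be the matrix of the form $v\mapsto|W(v)Z_k^{[j]}\omega_j|^2_{k,j+1}$. The last display shows that some $k\in\mathcal V$ has $\theta_k^\top H_k\theta_k<\kappa\varepsilon\mu_k(\omega_j)$. In particular $\mu_k(\omega_j)>0$.

Lemma 1 gives $H_k\preceq\mu_k(\omega_j)I$. Since rule (B) does not apply, $\operatorname{tr}H_k\ge\delta d\,\mu_k(\omega_j)$. So at least $q$ eigenvalues of $H_k$ are at least $\delta\mu_k(\omega_j)/2$. It follows that $|\Pi_{k,j}\theta_k|^2\le2\kappa\varepsilon/\delta$, and $k$ is accepted.

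The last pass accepts no source, so the round at least halves $\mu(S)$. By (4), a given $S$ can be chosen at most $1+\log_2(K/\gamma)$ times. There are $2^G$ subsets, which gives the limit $\bar r$. $\square$

**Completion of the proof.** We show by induction that, as long as all rounds are accurate, the epoch with parameter $E$ starts with
$$|(I-P_k)f_k|^2\le E\quad\text{for every }k.$$
This holds initially, because $|f_k|\le GL+\sqrt m\le2GL\sqrt m$. It implies $|\theta_k|\le1$ throughout the epoch, so Lemmas 3 and 4 apply.

Each stage multiplies $d$ by at most $1-\delta/2$, so an epoch has at most $\bar s$ stages. Put $r_k=(I-P_k)f_k$. Each acceptance lowers $|R_kr_k|^2$ by $E|\Pi\theta_k|^2$. At the end of the epoch, Lemma 4 therefore gives
$$|r_k-R_k^\top R_kr_k|^2=|r_k|^2-|R_kr_k|^2\le\bar s(2\kappa/\delta+2)\varepsilon E=E/2 .$$
The vector $P_kf_k+R_k^\top R_kr_k$ lies in the enlarged range of $P_k$. This completes the induction.

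By Lemma 3 and a union bound over the first inaccurate round, all rounds are accurate with probability at least $1-\alpha/2$. On this event, the final projectors satisfy $|(I-P_k)f_k|^2\le E_*$.

In one epoch, a source that is never retired adds at most $m$ dimensions. By Lemma 2, the retired sources add at most $\bar s\cdot C\ell Km$ in total. Hence $\sum_k\operatorname{rank}P_k\le C\ell^3Km$.

The last copy is independent of the projectors. A chi-square tail bound shows that, except with probability $\alpha/2$,
$$\sum_k|P_kY_{k,T}-f_k|^2\le KE_*+C\ell^3Km\le C\ell^4Km .$$
Finally, $f_k$ lies in the range of $J_k$, so $\mathcal E\le\sigma^2T\sum_k|P_kY_{k,T}-f_k|^2$. Since $T\le C\ell^3$ and $m\le C\ell p/\Gamma$, the error bound follows.

All matrices have dimension at most $p^{G+1}$. There are $O(\ell^2)$ stages and $O(\ell^3)$ rounds, with at most $K+1$ passes per round. Together with Lemma 2, this gives the running time. $\square$

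### S2. Proof of Theorem 2

Put $\tau^2=\sigma^2+2B^2\log(eN)$. To predict at $x$ for source $k$, proceed as follows.

1. Replace the retained last observation of source $k$ by the covariate $x$ with an independent $N(0,\sigma^2)$ response, and update its summaries.
2. Add independent $N(0,(\tau^2-\sigma^2)J_l)$ noise to every $s_l$. This is equivalent in law to raising the noise variance of each response to $\tau^2$.
3. Run the algorithm with noise level $\tau$, $L=L_0\sqrt N$ and $\alpha=1/N$. Return $x^\top\hat\beta_k$ clipped to $[-B,B]$.

The inserted response is effectively $N(0,\tau^2)$. Consider first the ideal procedure in which it is $N(x^\top\beta_k,\tau^2)$. For $x\sim\mathcal P_k$, the modified data then have the law of a genuine sample with noise level $\tau$. This law is the same for every $k$.

The algorithm is invariant under permutations of a source's rows. So $n_k$ times the ideal risk at source $k$ equals that source's expected in-sample loss after clipping. By Theorem 1, the sum over $k$ is at most
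$$C\tau^2\ell^8Kp/\Gamma+4B^2N\alpha .$$

For $|f|\le B$, the density ratio of $N(0,\tau^2)$ to $N(f,\tau^2)$ at $v$ is $\exp\{(f^2-2vf)/(2\tau^2)\}$. It is at most $e^{3/2}$ when $|v|\le\tau^2/B$. The complementary event has $N(0,\tau^2)$-probability at most $2e^{-\tau^2/(2B^2)}\le2/N$.

Each actual risk is therefore at most $e^{3/2}$ times the ideal risk, plus $8B^2/N$. Averaging with weights $n_k/N$ and using $\tau^2\le C(\sigma^2+B^2)\ell$ proves the theorem. $\square$

### S3. Proof of Theorem 3

**Part 1.** The rows $(x,h)$ are orthogonal to $u_1$ when $z_k=-1$, and to $u_2$ when $z_k=1$. Thus $h=x^\top\xi_i$ in the corresponding subgroup, where $\xi_i=-(u_i)_{1:p}/(u_i)_{p+1}$. With probability tending to one, $|\xi_i|\le p$ for both $i$, and $\sum_k\operatorname{tr}J_k\le Knp^2$ by Markov's inequality. Since $Kn\le p^2$ eventually, $L=p^4$ suffices.

**Part 2.** Averaging $\varphi$ over the response noise gives a polynomial of degree at most $D$ in the rows $(x,h)$. It has the same two means and no larger $\mathbb Q$-variance. Let $H_\nu$ be the orthonormal Hermite polynomials, indexed by multi-indices $\nu$. By Cauchy–Schwarz, it suffices to show
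$$\sum_{1\le|\nu|\le D}(\mathbb E_{\mathbb P}H_\nu)^2\to0. \tag{5}$$

For one row $v\sim N(0,I+\Delta)$, we have $\mathbb E\,e^{t^\top v-|t|^2/2}=e^{t^\top\Delta t/2}$. So odd Hermite moments vanish, and replacing $\Delta$ by $s\Delta$ multiplies the $\nu$-th moment by $s^{|\nu|/2}$. For small $s$, integrate the product of the likelihood ratios for $s\Delta$ and $s\Delta'$ under $N(0,I)$. Parseval's identity gives
$$\sum_\nu s^{|\nu|}\,\mathbb E_\Delta H_\nu\;\mathbb E_{\Delta'}H_\nu=\det(I-s^2\Delta\Delta')^{-1/2}.$$

Let $\Delta'$ be an independent copy of $\Delta$, built from $u_1',u_2'$. The left side of (5) is the expected sum of the coefficients of $s,\dots,s^D$ in
$$\Big[\tfrac12\det(I-s^2\Delta\Delta')^{-n/2}+\tfrac12\det(I+s^2\Delta\Delta')^{-n/2}\Big]^K. \tag{6}$$

Let $\rho$ be the operator norm of the $2\times2$ matrix $(\langle u_a,u_b'\rangle)$. The product $\Delta\Delta'$ has at most two nonzero eigenvalues, each of modulus at most $\rho^2$. The bracket contains only powers $s^{4i}$, with coefficients of modulus at most
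$$\binom{n+2i-1}{2i}\rho^{4i}\le\binom{n^2+i-1}{i}\rho^{4i}.$$
The inequality holds because each monomial of degree $2i$ in $n$ variables is a product of $i$ quadratic monomials.

Hence (6) is dominated coefficientwise by $(1-s^4\rho^4)^{-Kn^2}$, whose coefficient of $s^{4i}$ is at most $(Kn^2\rho^4)^i$. Moreover, $\rho\le2\max_{a,b}|\langle u_a,u_b'\rangle|$ and $\mathbb E\langle u_a,u_b'\rangle^{4i}\le(4i/p)^{2i}$. For $4i\le D$, this gives $\mathbb E\rho^{4i}\le4(4D/p)^{2i}$. The sum in (5) is therefore at most
$$4\sum_{i\ge1}(16Kn^2D^2/p^2)^i\to0 .$$

**Part 3.** Stack all $Kn$ responses, and form $y'=y+\zeta$ and $y''=y-\zeta$ with an independent $\zeta\sim N(0,I)$. Apply the estimator to the designs and $y'$, obtaining fitted values $\hat f$.

Under $\mathbb P$, the noise vectors in $y'$ and $y''$ are independent $N(0,2I)$. Hence
$$|y''-\hat f|^2/(Kn)\le7/3+o_P(1).$$
Under $\mathbb Q$, given the designs and $y'$, the vector $y''$ is $N(y'/3,\tfrac83I)$. A noncentral chi-square variable stochastically dominates a central one, so the same statistic is at least $8/3-o_P(1)$. Thresholding at $5/2$ gives the test. $\square$
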